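# Online Caching with Predictions and Switching Costs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The Optimistic Follow the Perturbed Leader (OFTPL) policy fills a cache by ranking files according to past requests, a prediction of the next request, and Gaussian noise. The main theorem of Zhang's thesis bounds its regret when changing the cache has a cost. We prove this bound from one elementary fact: under a common perturbation, the expected distance between two caches is at most $1/\sqrt{2\pi}$ times the $\ell_1$ distance between their scores. This controls both the misses and the switches. The proof needs no smoothed potential, derivative or external lemma. It covers every value of the tuning parameter and improves two of the three constants.

The printed theorem needs a correction in the first time slot, as two examples show. We prove it with no additive constant when the first slot follows the same update rule as the others, and we also treat the printed initialization. The bound for batched requests follows from the same lemmas.

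# 1 Introduction

A cache keeps a few files of a large catalog close to the user. An online policy must choose these files before the requests arrive, and its regret is its loss relative to the best fixed choice in hindsight.

## 1.1 Caching Problem

Follow the Perturbed Leader (FTPL) stores the files with the largest request counts after noise has been added. OFTPL also adds a prediction of the next request. The noise is drawn once, and its weight, the learning rate, grows with time.

This growth makes the switching cost hard to analyze. With a fixed rate and no predictions, one score changes per slot and at most one file is replaced. With a growing rate all scores change, and many files may be replaced together.

## 1.2 Related Works

Kalai and Vempala [2] analyzed FTPL by comparing it with a leader that sees one step ahead. Hutter and Poland [3] used this argument with adaptive rates, and Rakhlin and Sridharan [4] used it with predictions. Devroye et al. [5] bounded regret through the number of leader changes. Ben Mazziane et al. [6] applied [2] to caching with uniform noise and a fixed rate.

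Mukhopadhyay and Sinha [7] studied switching costs without predictions. For a fixed rate, they conditioned on the noise of all files except the requested one. For a growing rate, they gave a separate and longer analysis, whose bound contains terms at least linear in the catalog size [7, Proposition 4.2].

Mhaisen et al. [8] analyzed OFTPL without switching costs, using a Taylor expansion of a Gaussian-smoothed potential and a bound on its Hessian.

Zhang [1, Theorem 3.3] combined the two settings, and we know of no other treatment of that theorem. The argument there takes the bound on misses from [8]. It treats switches through a gradient formula and a case analysis on signs and past errors. Two of its steps are not justified. Equation (3.12) of [1] replaces the change of the cache by its expectation, and Lemma 3.3 of [1] assumes at most one switch per slot.

## 1.3 Contribution

1) We observe that the fixed-rate argument of [7] is enough for the whole theorem. After the scores are divided by the learning rate, the noise stays fixed and the scores follow a deterministic path. Applied one coordinate at a time, the argument bounds the switches by the length of this path. It also replaces the Hessian bound of [8]. Sections 3.1 and 3.2 contain the complete proof.

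2) In Section 3.3 we treat the initialization printed in [1] and show why it needs a correction.

3) In Section 3.4 we obtain the batched bound [1, Theorem 3.4] on twice the parameter range allowed by its original derivation.

# 2 Online Learning Algorithms for Caching

## 2.1 System Description

**Cache Configuration:** There are $N$ files, and the capacity is $C<N$. The set of configurations is $\mathcal Y=\{y\in\{0,1\}^N:\sum_i y_i\le C\}$. We write
$$\Phi(v)=\max_{y\in\mathcal Y}\langle y,v\rangle,\qquad Y(v)=\arg\max_{y\in\mathcal Y}\langle y,v\rangle .$$
Thus $Y(v)$ stores the files with the $C$ largest positive scores, or all files with positive scores if there are fewer than $C$. Ties will have probability zero.

**Request and Prediction:** In slot $t=1,\dots,T$, the prediction $\tilde x_t$ and the request $x_t$ are nonnegative integer vectors whose entries sum to the batch size $m$. The main theorem concerns $m=1$, where both are one-hot. The two sequences are arbitrary and are fixed before the noise is drawn.

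**Cost:** Moving from $y$ to $y'$ costs $D\,d(y,y')$, where $D\ge0$ and $d(y,y')=\frac12\|y-y'\|_1$.

**Regret:** With initial content $y_0$ and $X_t=\sum_{\tau\le t}x_\tau$,
$$R_T=\Phi(X_T)-\sum_{t=1}^T\langle y_t,x_t\rangle+D\sum_{t=1}^T d(y_t,y_{t-1}).$$

**Table 2.1.** Notation

| Notation | Definition |
|---|---|
| $\kappa$ | $1/\sqrt{2\pi}$, the maximum of the standard Gaussian density |
| $\lambda$ | $\sqrt{2\ln(1+N/C)}$ |
| $\delta_t$ | $x_t-\tilde x_t$ |
| $\varepsilon_t$ | $\frac12\lVert\delta_t\rVert_1$ |
| $Q_t$ | $\sum_{\tau\le t}\varepsilon_\tau^2$ |
| $S_t$ | $mt+Q_t$ |

The entries of $\delta_t$ sum to zero. Hence its positive and negative parts both have mass $\varepsilon_t\in\{0,1,\dots,m\}$.

## 2.2 Optimistic Follow the Perturbed Leader

> **Algorithm 1** OFTPL with parameter $\beta>0$
>
> Sample $\gamma\sim\mathcal N(0,I)$ and set $y_0=Y(\gamma)$.
>
> For $t=1,\dots,T$:
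>
> 1. Set $\eta_t=\beta\sqrt{S_{t-1}}$, except that $\eta_1=\beta\sqrt m$.
> 2. Read $\tilde x_t$ and cache $y_t=Y(X_{t-1}+\tilde x_t+\eta_t\gamma)$.
> 3. Observe $x_t$.

For $m=1$ and $t\ge2$, this is exactly the policy of [1]. Algorithm 3 there uses the value $\beta^*=\big(2D/(C\sqrt{\pi\ln(Ne/C)})\big)^{1/2}$. Its first configuration is different and is treated in Section 3.3.

The main theorem of [1] asserts, for $m=1$, that $\mathbb E[R_T]\le B_T+c_0$, where $c_0$ is smaller than $D\sqrt{2/\pi}$ and
$$B_T=\beta C\sqrt{2\ln(Ne/C)}\,\sqrt{S_T}+\frac{12\kappa}{\beta}\sqrt{Q_T}+\frac{4\kappa D}{\beta}\sqrt{S_T}. \tag{2.1}$$
This is inequality (3.19) of [1], because $\sum_t\|x_t-\tilde x_t\|_1^2=4Q_T$.

# 3 Performance Analysis

Dividing the scores by $\eta_t$ does not change the cache. Hence, for $0\le t\le T$,
$$y_t=Y(u_t+\gamma),\qquad\text{where } u_0=0 \text{ and } u_t=\frac{X_{t-1}+\tilde x_t}{\eta_t}\text{ for } t\ge1 .$$
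The vectors $u_t$ are deterministic and nonnegative, and the rates $\eta_t$ are nondecreasing.

We use a standard sum (cf. [9]). If $0=A_0\le A_1\le\dots\le A_T$, then, with $0/0=0$,
$$\sqrt{A_1}+\sum_{t=1}^T\frac{A_t-A_{t-1}}{\sqrt{A_t}}\le2\sqrt{A_T}. \tag{3.1}$$
Indeed, the term $t=1$ equals $\sqrt{A_1}$, and each later term is at most $2(\sqrt{A_t}-\sqrt{A_{t-1}})$.

## 3.1 Stability of the Perturbed Leader

The one-coordinate case of the next lemma is the argument in [7, Theorem 3.1].

**Lemma 3.1.** For all $u,v\in\mathbb R^N$,
$$\mathbb E\,d\big(Y(u+\gamma),Y(v+\gamma)\big)\le\kappa\|u-v\|_1 .$$

*Proof.* By the triangle inequality, we may assume that $u$ and $v$ differ only in coordinate $i$. Condition on the noise of the other files. Let $\theta$ be the $C$-th largest positive score among those files, or $0$ if fewer than $C$ of their scores are positive.

As a function of the score of file $i$, the cache is constant below $\theta$ and constant above $\theta$. At the crossing, file $i$ enters and at most one file leaves. So the distance is at most $1$, and it is $0$ unless $\gamma_i$ lies between $\theta-u_i$ and $\theta-v_i$. This event has probability at most $\kappa|u_i-v_i|$. □

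## 3.2 OFTPL with Switching Costs

We first bound the switches. The scores start at zero and stay nonnegative, so they fall no more than they rise. This is the usual paging argument that charges evictions to fetches, applied to scores.

**Lemma 3.2.**
$$\sum_{t=1}^T\mathbb E\,d(y_t,y_{t-1})\le\frac{4\kappa}{\beta}\sqrt{S_T}-\kappa\|u_T\|_1 .$$

*Proof.* Write $a^+=\max(a,0)$. Lemma 3.1 and the identity $|a|=2a^+-a$ give
$$\sum_{t=1}^T\mathbb E\,d(y_t,y_{t-1})\le\kappa\sum_{t=1}^T\|u_t-u_{t-1}\|_1=2\kappa\sum_{t=1}^T\|(u_t-u_{t-1})^+\|_1-\kappa\|u_T\|_1 . \tag{3.2}$$
The first rise is $\|u_1\|_1=\sqrt m/\beta\le\sqrt{S_1}/\beta$. For $t\ge1$, the inequality $\eta_t\le\eta_{t+1}$ gives $u_{t+1}-u_t\le(\tilde x_{t+1}+\delta_t)/\eta_{t+1}$ in every coordinate. Since $\varepsilon_t\le\varepsilon_t^2$,
$$\|(u_{t+1}-u_t)^+\|_1\le\frac{m+\varepsilon_t}{\eta_{t+1}}\le\frac{S_t-S_{t-1}}{\beta\sqrt{S_t}} .$$
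By (3.1), the rises add up to at most $2\sqrt{S_T}/\beta$. □

Next we bound the misses, using the one-step-ahead comparison of [2, 3, 4].

**Lemma 3.3.** With $g_t=\min\{4\kappa\varepsilon_t^2/\eta_t,\;2\varepsilon_t\}$,
$$\Phi(X_T)-\sum_{t=1}^T\mathbb E\langle y_t,x_t\rangle\le\eta_TC\lambda+\sum_{t=1}^Tg_t .$$

*Proof.* Let $z_t=Y(X_t+\eta_t\gamma)$ and $\eta_0=0$. By the optimality of $y_t$, and then by the definition of $\Phi$,
$$\begin{aligned}
\Phi(X_t+\eta_t\gamma)&=\langle z_t,X_{t-1}+\tilde x_t+\eta_t\gamma\rangle+\langle z_t,\delta_t\rangle\\
&\le\langle y_t,X_{t-1}+\tilde x_t+\eta_t\gamma\rangle+\langle z_t,\delta_t\rangle\\
&\le\Phi(X_{t-1}+\eta_{t-1}\gamma)+(\eta_t-\eta_{t-1})\Phi(\gamma)+\langle y_t,x_t\rangle+\langle z_t-y_t,\delta_t\rangle .
\end{aligned}$$
Sum over $t$ and take expectations. Since $\Phi$ is convex, $\Phi(X_T)\le\mathbb E\,\Phi(X_T+\eta_T\gamma)$. Therefore
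$$\Phi(X_T)-\sum_t\mathbb E\langle y_t,x_t\rangle\le\eta_T\,\mathbb E\,\Phi(\gamma)+\sum_t\mathbb E\langle z_t-y_t,\delta_t\rangle .$$

We have $z_t=Y(u_t+\delta_t/\eta_t+\gamma)$ and $\|\delta_t\|_\infty\le\varepsilon_t$, so Lemma 3.1 gives
$$\mathbb E\langle z_t-y_t,\delta_t\rangle\le2\varepsilon_t\,\mathbb E\,d(z_t,y_t)\le4\kappa\varepsilon_t^2/\eta_t .$$
The same term is also at most $\|\delta_t\|_1=2\varepsilon_t$.

Finally, $\Phi(\gamma)/C$ is an average of $C$ numbers, namely distinct coordinates of $\gamma$ padded with zeros. Applying Jensen's inequality twice,
$$e^{\lambda\,\mathbb E\Phi(\gamma)/C}\le1+\frac1C\sum_{i=1}^N\mathbb E\,e^{\lambda\gamma_i}\le\Big(1+\frac NC\Big)e^{\lambda^2/2}=e^{\lambda^2}.$$
Thus $\mathbb E\,\Phi(\gamma)\le C\lambda$. □

Adding the two lemmas gives the main theorem, with $c_0=0$.

**Theorem 3.1.** Let $m=1$. For all $\beta>0$, $D\ge0$ and $T\ge1$, Algorithm 1 satisfies
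$$\mathbb E[R_T]\le\beta C\sqrt{2\ln(1+N/C)}\,\sqrt{S_T}+\frac{8\kappa}{\beta}\sqrt{Q_T}+\frac{4\kappa D}{\beta}\sqrt{S_T}\;\le\;B_T .$$

*Proof.* Since $\varepsilon_t\le1$, we have $Q_1\le1$, and $Q_t\le1+Q_{t-1}\le S_{t-1}$ for $t\ge2$. So $\eta_t\ge\beta\sqrt{Q_t}$, and (3.1) gives $\sum_tg_t\le8\kappa\sqrt{Q_T}/\beta$. Add Lemma 3.3 to $D$ times Lemma 3.2, and use $\eta_T\le\beta\sqrt{S_T}$. The comparison with $B_T$ follows from $1+N/C\le Ne/C$. □

The argument also applies in two neighboring settings.

1) *Fractional predictions.* Suppose that $\tilde x_t$ is a probability vector, as in [8]. Only the step $\varepsilon_t\le\varepsilon_t^2$ fails. Using $1+\varepsilon\le\frac54(1+\varepsilon^2)$ in its place gives Theorem 3.1 with $D$ replaced by $5D/4$ in the bound.

2) *No predictions.* For FTPL with $\eta_t=\alpha\sqrt t$, take $u_t=X_{t-1}/\eta_t$. Then $u_1=0$, each later rise is at most $1/\eta_t$, and (3.2) gives
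$$\sum_{t=2}^T\mathbb E\|y_t-y_{t-1}\|_1\le\frac{2\kappa}{\alpha}\Big(\sum_{t=2}^T\frac2{\sqrt t}-\frac{T-1}{\sqrt T}\Big)\le\frac{3\sqrt2}{\alpha\sqrt\pi}\big(\sqrt T-1\big).$$
This is the leading term of [7, Proposition 4.2]. The two catalog-dependent terms of that proposition are not needed.

## 3.3 OFTPL with the Printed Initialization

Algorithm 3 of [1] starts from an unspecified minimizer $y_1$ of $\langle y,x_1\rangle$ and charges switches from slot 2 onward, so that $y_0=y_1$. Read literally, the claimed bound then fails in two ways, even for $\beta=\beta^*$.

1) *The first request is always missed.* Take $T=1$ and $\tilde x_1=x_1$. The regret is $1$, whereas $B_1+c_0\to0$ as $D\to0$.

2) *The minimizer cannot be arbitrary.* Take the empty cache, with $N=2C\ge4$, $D=1$ and $T=2$. If $K$ coordinates of $\gamma$ are positive, then $y_2$ holds at least $\min(C,K)\ge K/2$ files. The best fixed cache serves both requests, so $\mathbb E[R_2]\ge\mathbb E[K]/4=C/4$. However, $B_2+c_0=O(\sqrt C)$.

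Any choice of $y_0=y_1$ adds at most $1+DC$ to the bound of Theorem 3.1, since it affects one request and one transition. If the minimizer is selected by the noise, we recover the printed bound, apart from the forced miss in the regime of the first example.

**Theorem 3.2.** Let $m=1$ and $\beta>0$. In Algorithm 1, replace $y_0$ and $y_1$ by the configuration $y^\circ$ that maximizes $\langle y,\gamma\rangle$ among the minimizers of $\langle y,x_1\rangle$. If $CD\ge1$, or if some prediction is wrong, then
$$\mathbb E[R_T]\le B_T+D/2 .$$
In the remaining case, the same bound holds with $1$ added.

*Proof.* Let $T\ge2$, and let $i$ be the first requested file. The cache $y^\circ$ arises from $Y(\gamma)$ by making the score of $i$ negative. Their distance is therefore at most $1$, and it is $0$ when $\gamma_i<0$. By the triangle inequality, the new start adds at most $1/2$ to the bound of Lemma 3.2. It adds at most $1$ to that of Lemma 3.3.

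Also $\|u_T\|_1=T/\eta_T\ge1/\beta$, because $S_{T-1}\le2(T-1)\le T^2$. Hence
$$\mathbb E[R_T]\le\beta C\lambda\sqrt{S_{T-1}}+\frac{8\kappa}{\beta}\sqrt{Q_T}+\frac{\kappa D}{\beta}\big(4\sqrt{S_T}-1\big)+\frac D2+1 .$$
We have $S_T\ge S_{T-1}+1$ and $2\ln(Ne/C)-\lambda^2\ge2(1-\ln2)>(3/4)^2$. The Cauchy–Schwarz inequality then gives $\lambda\sqrt{S_{T-1}}+\frac34\le\sqrt{2\ln(Ne/C)}\sqrt{S_T}$. So
$$\mathbb E[R_T]\le B_T+\frac D2+1-\sigma,\qquad\text{where }\sigma=\frac34\beta C+\frac\kappa\beta\big(4\sqrt{Q_T}+D\big).$$
This also holds for $T=1$, where $R_1=1$ and $B_1\ge\sigma$.

By the AM–GM inequality, $\sigma^2\ge3\kappa C(4\sqrt{Q_T}+D)$. Since $3\kappa>1$, we get $\sigma\ge1$ whenever $CD\ge1$ or $Q_T\ge1$. □

## 3.4 OFTPL with Batched Requests and Switching Costs

Lemmas 3.2 and 3.3 hold for every batch size, and Algorithm 1 uses the rate implicit in the proof of [1, Theorem 3.4]. That proof relies on equation (3.21) of [1], which requires $\beta\le1/\sqrt{2\pi}$. As in [8], we now use both terms in the definition of $g_t$.

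**Theorem 3.3.** Let $m\ge1$ and $0<\beta\le\sqrt{2/\pi}$, and let $n=mT$ be the total number of requests. Algorithm 1 satisfies
$$\mathbb E[R_T]\le B_T\le\Big(\beta C\sqrt{2\ln(Ne/C)}\sqrt{m+1}+\frac{12\kappa}{\beta}\sqrt m+\frac{4\kappa D}{\beta}\sqrt{m+1}\Big)\sqrt n .$$

*Proof.* Since $\eta_t\ge\beta\sqrt{Q_{t-1}}$ and $\beta\le2\kappa$,
$$g_t\big(\sqrt{Q_t}+\sqrt{Q_{t-1}}\big)\le2g_t\sqrt{Q_{t-1}}+g_t\varepsilon_t\le\Big(\frac{8\kappa}\beta+2\Big)\varepsilon_t^2\le\frac{12\kappa}\beta(Q_t-Q_{t-1}).$$
Thus $g_t\le\frac{12\kappa}{\beta}(\sqrt{Q_t}-\sqrt{Q_{t-1}})$; if $Q_t=0$, both sides are zero. Summing over $t$ and applying Lemmas 3.2 and 3.3 gives $\mathbb E[R_T]\le B_T$. The second inequality follows from $Q_T\le mn$ and $S_T\le(m+1)n$. □

# 4 Conclusions

The regret bound for OFTPL with switching costs follows from applying one stability lemma twice. Between consecutive score vectors, it bounds the switches. Between the predicted and the realized score vectors, it bounds the extra misses. A growing learning rate only lowers the normalized scores, and their total fall is at most their total rise, so it needs no separate analysis.
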